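# From Shifted Importance Sampling to Near-Optimal Gradients of Chaotic Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation through a chaotic simulator can have variance exponential in the horizon, and REINFORCE can have variance linear in the dimension. We show that the cost of a policy gradient is governed instead by the number of unstable directions. Consider a system with horizon $T$, state noise $\sigma$ and bounded Jacobians, whose linearization is stable apart from $k$ unknown directions per step. Up to logarithmic factors, $kT/(\sigma^2\varepsilon^2)$ passes through the simulator are necessary and sufficient to estimate the whole gradient to accuracy $\varepsilon$.

Our estimator is the derivative of an importance sampling estimator that both moves and reweights the sampled trajectory. It is unbiased, uses only Jacobian–vector products, and needs no hyperbolicity. We also show that state noise cannot be dropped: when only the actions are noisy, one unstable variable can make REINFORCE optimal.

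## 1. Introduction

There are two standard ways to estimate a policy gradient (PG) in a differentiable simulator. Backpropagation differentiates the sampled trajectory. Its variance has no explicit dependence on dimension, but it explodes when nearby trajectories separate (Parmas et al., 2018; Metz et al., 2021). REINFORCE (Williams, 1992) differentiates the probability of the trajectory. It is unaffected by chaos, but it pays for every dimension.

Suh et al. (2022) asked whether differentiable simulators give better policy gradients, and they compared these two estimators and their mixtures. Such comparisons leave open what the best algorithm can do: *can a gradient estimator avoid both the exponential in the horizon and the factor of dimension?*

**Summary of the Paper.** We pose this as a minimax question for smooth dynamics and answer it up to logarithms. Our starting point is the recipe of Huang & Jiang (2020): design an importance sampling (IS) estimator for off-policy evaluation (OPE), then differentiate it. We apply the recipe to

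$$
\hat J(\theta+\Delta)=\frac{\mu_{\theta+\Delta}(x+M\Delta)}{\mu_\theta(x)}\,R(x+M\Delta,\theta+\Delta). \tag{1}
$$

Here $x$ is the sampled trajectory, $\mu_\theta$ is its density, $R$ is the return, and $M$ is a shift that we are free to design. The results are as follows.

- We obtain $M$ by running gradient descent on the linearized dynamics and stopping early. The resulting variance depends on the number of unstable directions, and only logarithmically on the dimension (Theorem 5).
- No algorithm does better by more than logarithmic factors, even with derivatives of all orders (Theorem 6 and Corollary 7).
- Hybrids that use scalar weights have variance $\Omega(\sqrt d)$ on a $d$-dimensional system where ours has variance $O(\log^4 d)$ (Proposition 8).

**Table 1.** Shifts in Eq. (1) and the PG estimators they give. The return is bounded and Lipschitz, $\sigma\le1$, the Jacobians have norm at most 2, and there are $k\ge1$ unstable directions per step.

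| Shift | PG estimator | Worst-case variance |
|---|---|---|
| None | REINFORCE | $O(dT/\sigma^2)$ |
| Exact tangent | Backpropagation | $O(4^T)$ |
| Tangent damped by scalars | Earlier hybrids | $\Omega(\sqrt d)$ already for $k=1$, $T=O(\log d)$ |
| Early-stopped least squares | This paper | $\tilde O(kT/\sigma^2)$, at polylogarithmic overhead |

## 2. Related Work

Jie & Abbeel (2010) observed that REINFORCE is the derivative of IS. Huang & Jiang (2020) developed this into a general method and applied it to the doubly robust (DR) estimator. Their estimators keep the trajectory fixed and use no derivatives of the dynamics.

The closest work is by Fang & Giles (2021) and Ni (2025). Fang and Giles add a spring that pulls a perturbed trajectory back, correct for it by IS, and differentiate. Ni's path-kernel method damps the tangent by an adapted scalar schedule. Both remove the exponential growth in the horizon, but scalar damping acts on stable and unstable directions alike. Total propagation (Parmas et al., 2018) and the interpolation of Suh et al. (2022) also combine the two estimators by scalar weights.

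The identity behind these hybrids, our Proposition 3, is a discrete form of a classical formula (Bismut, 1984; Elworthy & Li, 1994), and we do not claim it. Hairer & Mattingly (2006) used the idea of controlling only the unstable modes, in a setting where all but a fixed set of Fourier modes are dissipated.

For deterministic hyperbolic systems, least-squares shadowing (Wang et al., 2014) finds a bounded solution of the tangent equation. Ni & Wang (2017) reduce its cost to one proportional to the unstable dimension. Shadowing uses the future of the trajectory and is in general biased. We borrow its least-squares viewpoint, make it causal, and regularize it by the iteration of Landweber (1951).

To our knowledge, this shift, its variance bound and the resulting minimax rate are new. The lower bound combines two standard tools: disjoint bumps with random signs (Bakhvalov, 1959) and Assouad's method.

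## 3. Preliminaries

### 3.1. Differentiable Simulators

The state lies in $\mathbb R^d$ and the policy parameter $\theta$ lies in $\mathbb R^p$. From a fixed $x_0$, the closed-loop system evolves as

$$
x_t=f_t(x_{t-1},\theta)+\sigma\xi_t,\qquad t=1,\dots,T,
$$

with independent $\xi_t\sim\mathcal N(0,\mathrm{Id})$. The maps $f_t$ may contain further randomness, such as reparameterized action noise, provided it is independent of $\xi$. All proofs then apply after conditioning on it.

Write $x=(x_1,\dots,x_T)$ and $J(\theta)=\mathbb E[R(x,\theta)]$. Along the trajectory, let $A_t$ and $B_t$ be the Jacobians of $f_t$ in the state and in the parameter. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\nabla_t$ for the gradient in $x_t$.

**Assumption A.** The functions $f_t$ and $R$ are continuously differentiable. For some $\Lambda\ge1$, everywhere,

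$$
\|A_t\|\le\Lambda,\qquad \|B_t\|\le1,\qquad |\nabla_\theta R|+\sum_t|\nabla_tR|\le\ell .
$$

At the current parameter, $|R(x,\theta)|\le\beta$ for all $x$.

We measure cost in *sweeps*. A sweep allows one evaluation of $R$ and its gradient, and one call to each $f_t$. A call returns either a value or the product of a Jacobian, or its transpose, with one vector. Backpropagation costs $O(1)$ sweeps. An estimate $\hat G$ has *accuracy* $\varepsilon$ if $\mathbb E|\hat G-\nabla J(\theta)|^2\le\varepsilon^2$.

### 3.2. Counting Unstable Directions

For an interval of times $I=[s,t]$, define the block bidiagonal matrix $D_I$ by

$$
(D_Iv)_s=v_s,\qquad (D_Iv)_j=v_j-A_jv_{j-1}\quad(s<j\le t).
$$

Its inverse maps a sequence of small disturbances to the response of the trajectory. Under chaos, the norm of this inverse is exponentially large.

**Definition 1.** For $L\ge1$, the *unstable rank* of a trajectory is

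$$
K_L=\min\Big\{\sum_{t=2}^T\operatorname{rank}(A_t-\bar A_t)\;:\;\|\bar D_{[1,T]}^{-1}\|\le L\Big\}.
$$

The minimum is over all matrices $\bar A_t$, and $\bar D$ is built from them as $D$ is built from the $A_t$.

Thus $K_L$ counts the directions that must be changed to bring the gain of the linearized system down to $L$. These directions may depend on the whole trajectory, and the algorithm is never told them. Taking $\bar A_t=0$ shows that $K_L\le dT$ always. We say there are at most $k$ *unstable directions per step* if $K_L\le kT$.

**Proposition 2.** Let $0<\gamma\le1$.

(i) Suppose that subspaces $E_t$ of codimension at most $k$ satisfy $A_tE_{t-1}\subseteq E_t$. Suppose also that $A_t\cdots A_{s+1}$ has norm at most $C\gamma^{t-s}$ on $E_s$, where $C\ge1$. Then $K_L\le kT$ for $L=C\min\{T,1/(1-\gamma)\}$.

(ii) Suppose that every product of $m$ consecutive Jacobians has at most $k$ singular values above $\gamma$. Then $K_L\le kT/m$ for $L=\Lambda^{2m-2}\min\{T,2m/(1-\gamma)\}$.

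The proof is in Appendix A. Part (i) covers hyperbolic systems, and part (ii) needs no invariant splitting. Taking $\gamma=1$ allows any number of neutral directions.

### 3.3. Further Notation

A matrix indexed by $t$ is *predictable* if it is a measurable function of $x_1,\dots,x_{t-1}$. Both $A_t$ and $B_t$ are predictable. We write $e_t$ for the embedding of $\mathbb R^d$ as block $t$, so that $e_t^\top$ selects a block row. Block rows on a short interval are padded with zeros when needed.

## 4. Warm-up: Deriving Hybrid PG from IS

The trajectory has density $\mu_\theta(x)=\prod_t\varphi_\sigma(x_t-f_t(x_{t-1},\theta))$, where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2\mathrm{Id})$. Let $M_t\in\mathbb R^{d\times p}$ be bounded and predictable, with $M_0=0$. In Eq. (1), $x+M\Delta$ denotes the trajectory with states $x_t+M_t\Delta$. Define

$$
U_t=A_tM_{t-1}+B_t-M_t,
$$

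which measures how far the shift is from following the linearized dynamics.

**Proposition 3.** Eq. (1) is an unbiased estimator of $J(\theta+\Delta)$. Its derivative at $\Delta=0$ is

$$
G=\nabla_\theta R+\sum_tM_t^\top\nabla_tR+\frac R\sigma\sum_tU_t^\top\xi_t. \tag{2}
$$

Moreover, $\mathbb EG=\nabla J(\theta)$, and

$$
\mathbb E|G|^2\le2\ell^2\,\mathbb E\max\{1,\max_t\|M_t\|^2\}+\frac{2\beta^2}{\sigma^2}\sum_t\mathbb E\|U_t\|_F^2. \tag{3}
$$

*Proof.* The expectation of Eq. (1) is the Lebesgue integral of $\mu_{\theta+\Delta}R(\cdot,\theta+\Delta)$ evaluated at $x+M\Delta$. Integrate in the order $x_T,\dots,x_1$. Since $M_t$ depends only on earlier states, each shift is a translation and can be removed. This leaves $J(\theta+\Delta)$.

Set $y_t=R\xi_t/\sigma$ and $y_{T+1}=0$. Differentiating the Gaussian densities gives

$$
\frac{\nabla_\theta(\mu_\theta R)}{\mu_\theta}=\nabla_\theta R+\sum_tB_t^\top y_t,\qquad
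q_t:=\frac{\nabla_t(\mu_\theta R)}{\mu_\theta}=\nabla_tR+A_{t+1}^\top y_{t+1}-y_t .
$$

By the chain rule, the derivative of Eq. (1) is

$$
G=\Big(\nabla_\theta R+\sum_tB_t^\top y_t\Big)+\sum_tM_t^\top q_t. \tag{4}
$$

Collecting the coefficients of $y_t$ gives Eq. (2).

Next we check unbiasedness. The bracket in Eq. (4) is REINFORCE, and its mean is $\nabla J(\theta)$ by dominated convergence. Indeed, for $|\theta'-\theta|\le1$, the gradient of $\mu_{\theta'}R$ in $\theta'$ is at most $C\mu_\theta\exp(C\sum_t|\xi_t|)$ for some finite $C$.

For the term $M_t^\top q_t$, fix every state except $x_t$. Then $M_t$ is constant, and $\nabla_t(\mu_\theta R)$ integrates to zero in $x_t$. Fubini's theorem applies because $|q_t|$ grows at most linearly in the noise. Hence $\mathbb E[M_t^\top q_t]=0$.

Finally, $U_t$ is predictable, so $\mathbb E|\sum_tU_t^\top\xi_t|^2=\sum_t\mathbb E\|U_t\|_F^2$. With Assumption A, this gives Eq. (3). ∎

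**Special cases.** Setting $M_t=0$ gives REINFORCE, and setting $U_t=0$ gives backpropagation. The choice $M_t=\alpha_t(A_tM_{t-1}+B_t)$, with scalar $\alpha_t$, gives discrete versions of the spring and path-kernel estimators.

**Remark.** Eq. (3) charges $M_t$ in operator norm and $U_t$ in Frobenius norm. We therefore need a bounded shift whose defect $U_t$ has nearly low rank. The matrices $\bar A_t$ of Definition 1 cannot supply it directly, because they are unknown and need not be predictable.

## 5. A PG Estimator that Pays Only for Unstable Directions

### 5.1. Derivation

The exact tangent solves $D_Iv=b$, where $b$ is the forcing caused by a change of parameter. We instead take $n$ steps of gradient descent on $\frac12|D_Iv-b|^2$, starting from zero, with step size $\eta=(1+\Lambda)^{-2}$. The result is $S_Ib$, where

$$
S_I=\eta D_I^\top\sum_{i=0}^{n-1}(\mathrm{Id}-\eta D_ID_I^\top)^i .
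$$

This iteration converges quickly where the response is moderate, and it barely moves where the response is huge. To make the shift predictable, we solve on the past only and keep the last block:

$$
W_t=e_t^\top S_{[1,t]},\qquad M_t=\sum_{j\le t}W_te_jB_j. \tag{5}
$$

Our estimator is Eq. (2) with this shift. The next lemma shows that only the recent past matters.

**Lemma 4.** If $I=[s,t]$ and $s\le\max\{1,t-n+1\}$, then

$$
W_t=e_t^\top S_I=\eta\sum_{i=0}^{n-1}e_t^\top(\mathrm{Id}-\eta D_ID_I^\top)^i. \tag{6}
$$

*Proof.* The second equality holds because $e_t^\top D_I^\top=e_t^\top$. The first is trivial when $s=1$, so suppose $1<s\le t-n+1$.

The matrix $D_ID_I^\top$ is symmetric and block tridiagonal. Its block $(j,j-1)$ is $-A_j$. Its block $(j,j)$ is $\mathrm{Id}+A_jA_j^\top$, except that block $(s,s)$ is $\mathrm{Id}$.

Expand the powers in Eq. (6) as sums over walks from $t$ with at most $n-1$ steps. Such a walk never goes below $t-n+1$, and it can reach that index only on its last step. It therefore uses only blocks on which the matrices for $[s,t]$ and $[1,t]$ agree. ∎

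### 5.2. Variance Analysis

**Theorem 5.** Under Assumption A, fix any $L\ge1$ and set

$$
\chi=(1+\Lambda)^2L^2,\qquad n=\lceil\chi\log(dT\chi)\rceil,\qquad w=\min\{n+1,T\}.
$$

The estimator given by Eqs. (2) and (5) is unbiased and satisfies

$$
\mathbb E|G|^2\le16\,nw^2\Big(\ell^2+\frac{\beta^2}{\sigma^2}\big(\mathbb EK_L+1\big)\Big).
$$

One sample costs $O(nw)$ sweeps and $O(nwTd+Tp)$ further arithmetic operations.

*Proof.* **Step 1: the shift is bounded.** Since $\|D_I\|\le1+\Lambda$, each singular value $\tau$ of $D_I$ satisfies $0<\eta\tau^2\le1$. The corresponding singular value of $S_I$ is

$$
\frac{1-(1-\eta\tau^2)^n}{\tau}\le\frac{\min\{1,n\eta\tau^2\}}{\tau}\le\sqrt{n\eta}.
$$

Hence $\|W_t\|\le\sqrt{n\eta}$.

For the rest of the proof, given $t$, let

$$
s=\max\{1,t-n\},\qquad I=[s,t],\qquad I'=[s,t-1].
$$

Lemma 4 gives $W_t=e_t^\top S_I$ and $W_{t-1}=e_{t-1}^\top S_{I'}$. When $t=1$, we set $W_0=0$ and omit all terms involving $I'$.

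Let $B_I$ be the vertical stack of the $B_j$ for $j\in I$. Then $\|B_I\|\le\sqrt w$ and $M_t=W_tB_I$, so $\|M_t\|\le\sqrt{nw}$. The matrix $M_t$ uses only Jacobians with index at most $t$, so it is predictable. Proposition 3 now gives unbiasedness.

**Step 2: few singular values of $D_I$ are small.** Take $\bar A$ attaining the minimum in Definition 1, and put

$$
k_t=\sum_{s<j\le t}\operatorname{rank}(A_j-\bar A_j).
$$

The matrix $\bar D_I^{-1}$ is a principal submatrix of $\bar D_{[1,T]}^{-1}$, so its norm is at most $L$. The kernel of $D_I-\bar D_I$ has codimension at most $k_t$, and $|D_Iv|\ge|v|/L$ on this kernel. Thus at most $k_t$ singular values of $D_I$ are below $1/L$. The same holds for $D_{I'}$.

The matrix $F_I=D_I^{-1}-S_I$ has singular values $(1-\eta\tau^2)^n/\tau$. For $\tau\ge1/L$, these are at most $Le^{-n/\chi}$. So each of $F_I$ and $F_{I'}$ is a matrix of rank at most $k_t$ plus a matrix of norm at most $Le^{-n/\chi}$.

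**Step 3: the defect is bounded and has nearly low rank.** We have $U_t=Z_tB_I$, where

$$
Z_t=A_tW_{t-1}+e_t^\top-W_t.
$$

Step 1 gives

$$
\|Z_t\|\le1+(1+\Lambda)\sqrt{n\eta}\le2\sqrt n. \tag{7}
$$

The exact inverses satisfy $e_t^\top D_I^{-1}=A_te_{t-1}^\top D_{I'}^{-1}+e_t^\top$. Subtracting this identity gives a second expression,

$$
Z_t=e_t^\top F_I-A_te_{t-1}^\top F_{I'}.
$$

By Step 2, $Z_t$ lies within $\sqrt\chi\,e^{-n/\chi}$ in operator norm of a matrix of rank at most $2k_t$. All but $2k_t$ of its $d$ singular values are therefore at most $\sqrt\chi\,e^{-n/\chi}$, and Eq. (7) bounds the others. Hence

$$
\|Z_t\|_F^2\le8nk_t+d\chi e^{-2n/\chi}\le8nk_t+1/T.
$$

**Step 4: summing over time.** Each index $j$ contributes to at most $w$ of the numbers $k_t$, so $\sum_tk_t\le wK_L$. On every trajectory,

$$
\sum_t\|U_t\|_F^2\le w\,(8nwK_L+1).
$$

Substituting this and $\|M_t\|^2\le nw$ into Eq. (3) proves the second-moment bound.

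**Step 5: cost.** Simulate one trajectory and compute all $y_t$ and $q_t$, which takes $O(1)$ sweeps. For each $t$, compute the vector $W_t^\top q_t$ from Eq. (6). This takes at most $2n$ products with $D_I$ or $D_I^\top$. Each $A_j$ lies in at most $w$ of the windows, so the total is $O(nw)$ sweeps and $O(nwTd)$ operations. By Eq. (4),

$$
G=\nabla_\theta R+\sum_jB_j^\top\Big(y_j+e_j^\top\sum_tW_t^\top q_t\Big),
$$

which takes one more sweep and $O(Tp)$ operations. ∎

**Discussion.** Averaging independent samples gives accuracy $\varepsilon$ in

$$
O\Big(nw+n^2w^3\,\frac{\ell^2+\beta^2(\mathbb EK_L+1)/\sigma^2}{\varepsilon^2}\Big) \tag{8}
$$

sweeps. For constant $\Lambda$ and $L$, the factor $n^2w^3$ is $O(\log^5(2dT))$. With neutral directions we take $L=O(T)$, and the cost remains polynomial in $T$ and polylogarithmic in $d$. The number of parameters does not enter Eq. (8).

### 5.3. Lower Bound for Policy Gradient

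The lower bound allows a stronger oracle than the estimator uses. An algorithm may query any points, adaptively and at random, and it receives derivatives of all orders at each point.

**Theorem 6.** There are absolute constants $c,C>0$ such that the following hold for $0<\varepsilon\le1/200$.

(a) *With state noise.* Let $0<\sigma\le1$ and $1\le k\le\min\{d,p\}$, and suppose $T\ge m:=\lceil C\log(kT/(\sigma\varepsilon))\rceil$. Consider the systems that satisfy Assumption A with $\Lambda=2$ and $\beta=\ell=1$, and have $K_1\le kT$. Any algorithm with accuracy $\varepsilon$ on all of them needs at least

$$
\frac{c\,kT}{m\,\sigma^2\varepsilon^2}
$$

sweeps. This holds even when the dynamics are linear and known, and $\|\nabla^2R\|\le1$.

(b) *With action noise only.* Let $\sigma=0$, $d=1$ and $T\ge C\log(p/\varepsilon)$, and let the first action have law $\mathcal N(\theta,\mathrm{Id}_p)$. Accuracy $\varepsilon$ needs at least $cp/\varepsilon^2$ sweeps in the worst case. This holds with $\Lambda=2$, $\|B_t\|\le1$, $\ell=1$, and returns in $[-1,1]$.

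The proof is in Appendix B. Combining part (a) with Eq. (8) and $K_L\le K_1$ gives the minimax rate.

**Corollary 7.** Fix $L\ge1$ and take the parameters of Theorem 6(a). Over systems with $K_L\le kT$, the minimax number of sweeps for accuracy $\varepsilon$ is

$$
\tilde\Theta\Big(\frac{kT}{\sigma^2\varepsilon^2}\Big).
$$

The hidden factors are $O(\log^5(2dT))$ in the upper bound and $O(\log(kT/(\sigma\varepsilon)))$ in the lower bound.

**Discussion.** Simulator derivatives thus improve the worst-case cost of REINFORCE by a factor of $d/k$, up to logarithms, when $p\ge d$. With no bound on $k$, the exponential in the horizon is unavoidable: Appendix B shows that constant accuracy can require $\Omega(2^{T/3})$ sweeps. In part (b), REINFORCE has variance at most $p$, so it is optimal up to a constant.

### 5.4. Practical Considerations

The estimator never computes an unstable subspace. Given $\Lambda$, its only tuning parameter is $n$, and it is unbiased for every $n$.

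Side information can be added as in Huang & Jiang (2020). Suppose $R=\sum_tr_t(x_t)$. Let $\tilde Q_t$ be bounded critics with bounded continuous gradients, and put $\tilde V_t(z,\theta)=\mathbb E\,\tilde Q_t(f_t(z,\theta)+\sigma\xi)$. The DR return

$$
\sum_t\big[r_t(x_t)-\tilde Q_t(x_t)+\tilde V_t(x_{t-1},\theta)\big]
$$

has mean $J(\theta)$ for every $\theta$. After subtracting the current value of $\tilde V_1(x_0,\theta)$ as a constant, it equals the sum of the Bellman residuals at the current parameter. Theorem 5 applies to this return, with its own Lipschitz constant $\ell$ and with $\beta$ a bound on that sum. Accurate critics therefore shrink the term in $\sigma^{-2}$.

## 6. Comparison with Scalar Hybrids

We compare the estimators analytically on a system with one unstable direction. Let $d\ge2$, $\sigma=1$, $T=\lceil\log_2d\rceil+1$ and $A=\operatorname{diag}(2,\frac12,\dots,\frac12)$. Consider

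$$
x_1=\theta+\xi_1,\qquad x_t=Ax_{t-1}+\xi_t,\qquad R=\sin(x_{T,1}).
$$

Here $K_2\le T$, so our estimator has variance $O(\log^4d)$ and costs $O(\log^2d)$ sweeps.

A *scalar hybrid* uses $M_t=c_tA^{t-1}$ with bounded predictable scalars $c_t$. This includes damping by any bounded predictable scalar schedule, and every fixed mixture of backpropagation and REINFORCE.

**Proposition 8.** On this system, every scalar hybrid has variance at least $c\sqrt d-1$, for an absolute constant $c>0$.

*Proof.* Put $c_0=1$ and $\delta_t=c_{t-1}-c_t$, so that $U_t=\delta_tA^{t-1}$. Write $x_{T,1}=z+\zeta$ with $\zeta=\xi_{T,1}$. By Eq. (2),

$$
G_1=c_T2^{T-1}\cos(z+\zeta)+\Big(\sum_{t<T}\delta_t2^{t-1}\xi_{t,1}+\delta_T2^{T-1}\zeta\Big)\sin(z+\zeta),
$$

and $G_i=\sin(z+\zeta)\sum_t\delta_t2^{1-t}\xi_{t,i}$ for $i\ge2$.

For each $z$, the functions $\cos(z+\zeta)$, $\sin(z+\zeta)$ and $\zeta\sin(z+\zeta)$ are linearly independent in Gaussian $L^2$. Their Gram matrix is continuous and periodic in $z$, so its eigenvalues are at least an absolute constant $c'>0$.

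Integrate first over $\zeta$, on which no coefficient depends. Then use the orthogonality of martingale increments. With $h=\sqrt{d-1}$, this gives

$$
\mathbb E|G|^2\ge c'\,\mathbb E\Big[4^{T-1}c_T^2+\sum_t\big(4^{t-1}+h^24^{1-t}\big)\delta_t^2\Big].
$$

Splitting at $4^{t-1}=h$, the reciprocals of the weights sum to at most $4^{1-T}+8/(3h)\le4/h$. Since $c_T+\sum_t\delta_t=1$, Cauchy–Schwarz shows that the bracket is at least $h/4$. Finally, $|\nabla J|=|\mathbb E[R\xi_1]|\le1$. ∎

## 7. Conclusion

For smooth simulators with state noise, the number of unstable directions determines the cost of a policy gradient up to logarithms. Differentiating a shifted IS estimator attains this cost. Without state noise, even one unstable direction can remove the advantage of simulator derivatives. We have not optimized the powers of $\Lambda$ and $L$, and discontinuous dynamics are outside our analysis.

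## A. Proof of Proposition 2

Block $(t,s)$ of $\bar D_{[1,T]}^{-1}$ is $\bar A_t\cdots\bar A_{s+1}$ for $t\ge s$. Summing over block diagonals gives

$$
\|\bar D_{[1,T]}^{-1}\|\le\sum_{j=0}^{T-1}\max_{t-s=j}\|\bar A_t\cdots\bar A_{s+1}\|. \tag{9}
$$

(i) Let $P_t$ be the orthogonal projection onto $E_t$, and take $\bar A_t=A_tP_{t-1}$. Each change has rank at most $k$. By invariance, $\bar A_t\cdots\bar A_{s+1}=A_t\cdots A_{s+1}P_s$ for $t>s$. The $j$th term of Eq. (9) is therefore at most $C\gamma^j$.

(ii) Divide $A_2,\dots,A_T$ into consecutive groups of $m$. In each complete group, multiply the last matrix on the left by an orthogonal projection. Choose this projection to remove the left singular vectors of the group's product whose singular values exceed $\gamma$.

Each such change has rank at most $k$, and the modified group has product of norm at most $\gamma$. A product of $j$ consecutive matrices contains at least $\lfloor j/m\rfloor-1$ complete groups and at most $2m-2$ other factors. Its norm is thus at most $\Lambda^{2m-2}\gamma^{\max\{0,\lfloor j/m\rfloor-1\}}$. Summing in Eq. (9) proves the claim. ∎

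## B. Proof of Theorem 6

We first prove a lower bound for one Gaussian integral, and then embed that integral in a simulator.

**Lemma 9.** Let $1\le k\le N$ and $\zeta\sim\mathcal N(0,\mathrm{Id}_k)$. Put $\Gamma=C_0N^3$, for a large absolute constant $C_0$. There is a finite family of smooth functions $g:\mathbb R^k\to[-1,1]$, with $|\nabla g|\le\Gamma$ and $\|\nabla^2g\|\le\Gamma^2$, that has the following property. If an algorithm sees $g$ and all its derivatives at no more than $N$ points, then for some $g$ in the family its root-mean-square error for $\mathbb E[g(\zeta)\zeta]$ exceeds $\frac1{100}\sqrt{k/N}$.

*Proof.* **The family.** Let $Q=10^4N$, and let $\Phi$ be the standard normal distribution function. Choose a smooth $\psi:\mathbb R\to[0,1]$ with these properties:

- it has compact support in $(0,1)$ and is symmetric about $1/2$;
- it equals one on an interval of length $1-1/(4k)$;
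- $|\psi'|=O(k)$ and $|\psi''|=O(k^2)$.

The quantiles $\Phi^{-1}(j/2Q)$ divide $\mathbb R^k$ into $(2Q)^k$ cells of equal Gaussian measure. The cell with index $a\in\{0,\dots,2Q-1\}^k$ lies in a single orthant, whose sign vector we call $s(a)$. It contains the support of the bump

$$
g_a(z)=\prod_i\psi\big(2Q\Phi(z_i)-a_i\big).
$$

The family consists of all $g=\sum_a\omega_ag_a$ with signs $\omega_a\in\{\pm1\}$. The supports are disjoint, so $|g|\le1$, $|\nabla g|=O(k^{3/2}Q)$ and $\|\nabla^2g\|=O(k^3Q^2)$. A query reveals at most one sign, and we may assume that it reveals exactly one.

**The prior.** Put $\delta=1/(2\sqrt N)$ and draw $v$ uniformly from $\{\pm1\}^k$. Given $v$, draw the signs independently with means

$$
\mathbb E[\omega_a\mid v]=\tfrac12\sin\big(\delta\langle v,s(a)\rangle\big).
$$

Let $Y=\mathbb E_\zeta[g(\zeta)\zeta]$ be the target, and let $\Psi(z)=\sum_{j=0}^{2Q-1}\psi(2Q\Phi(z)-j)$. The function $\Psi$ is even. Since the signs and magnitudes of $\zeta$ are independent, $\mathbb E[Y\mid v]=\kappa v$, where

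$$
\kappa=\tfrac12\sin\delta\,(\cos\delta)^{k-1}\;\mathbb E\big[\Psi(\zeta_1)|\zeta_1|\big]\,\big(\mathbb E\Psi(\zeta_1)\big)^{k-1}.
$$

We have $\sin\delta\ge0.95\,\delta$ and $(\cos\delta)^{k-1}\ge1-k\delta^2/2\ge7/8$. Also, $\Psi(\zeta_1)\ne1$ with probability at most $1/(4k)$. It follows that

$$
\big(\mathbb E\Psi(\zeta_1)\big)^{k-1}\ge\tfrac34,\qquad
\mathbb E\big[\Psi(\zeta_1)|\zeta_1|\big]\ge\sqrt{2/\pi}-\tfrac12>0.29 .
$$

Hence $\kappa\ge1/(25\sqrt N)$.

Conditional independence of the signs, with Cauchy–Schwarz on each cell, gives

$$
\mathbb E|Y-\kappa v|^2\le\sum_a\big|\mathbb E[g_a(\zeta)\zeta]\big|^2\le\frac k{(2Q)^k}<\frac k{10^4N}. \tag{10}
$$

**The information in the queries.** Flipping one coordinate of $v$ changes the mean of every sign by at most $\delta$. All means lie in $[-\frac12,\frac12]$. Bounding KL divergence by $\chi^2$ divergence, a query to a new cell contributes at most $\frac43\delta^2$, and a repeated cell contributes nothing.

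By the chain rule, the two laws of the transcript have KL divergence at most $1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. So for every output $\hat Y$ and every $i$, the event $\hat Y_iv_i\le0$ has probability at least $1/4$. Therefore

$$
\big(\mathbb E|\hat Y-\kappa v|^2\big)^{1/2}\ge\frac{\kappa\sqrt k}2\ge\frac1{50}\sqrt{\frac kN}.
$$

The triangle inequality and Eq. (10) give the claimed bound on average over the prior, and hence for some $g$. ∎

**Proof of part (a).** Let $b=\lfloor T/m\rfloor$ and $N=\lfloor bk/(200\sigma\varepsilon)^2\rfloor$, so that $N\ge k$. We use $k$ state coordinates and $k$ parameters, and set all other components of $f_t$ to zero.

Divide the first $bm$ steps into $b$ groups of length $m$. Set $f_t(z,\theta)=\theta$ at the first step of each group, and $f_t(z,\theta)=2z$ at its other steps. After time $bm$, set $f_t=0$. Every $A_t$ has rank at most $k$, so $K_1\le kT$.

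The last state of group $j$ is

$$
x_{jm}=2^{m-1}(\theta+\sigma'\zeta^{(j)}),\qquad \sigma'=\sigma\Big(\sum_{i=0}^{m-1}4^{-i}\Big)^{1/2}\in[\sigma,2\sigma],
$$

where the $\zeta^{(j)}$ are independent standard Gaussian vectors. For $g$ from Lemma 9, define

$$
R(x)=g\Big(\frac1{2^{m-1}\sigma'\sqrt b}\sum_{j=1}^bx_{jm}\Big).
$$

If the constant in the definition of $m$ is large enough, then $2^{m-1}\sigma\ge\sqrt b\,\Gamma$. This gives $\sum_t|\nabla_tR|\le1$ and $\|\nabla^2R\|\le1$. Moreover,

$$
J(\theta)=\mathbb E\,g\big(\sqrt b\,\theta/\sigma'+\zeta\big),\qquad
\nabla J(0)=\frac{\sqrt b}{\sigma'}\,\mathbb E[g(\zeta)\zeta].
$$

A sweep queries $g$ at no more than one point. By Lemma 9, $N$ sweeps leave an error greater than $\sqrt{bk/N}/(200\sigma)\ge\varepsilon$ on some instance. Since $b\ge T/(2m)$, this proves part (a).

For the exponential bound in Section 5.3, use the same construction with $b=1$, $\sigma=1$, $N=k$ and $m=T$. The only requirement is $2^{T-1}\ge C_0k^3$, which permits $k=\Omega(2^{T/3})$ for large $T$.

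**Proof of part (b).** Apply Lemma 9 with $k=p$ and $N=\lfloor p/(100\varepsilon)^2\rfloor\ge p$. The condition on $T$ gives $2^{T-1}\ge\Gamma^2$. With first action $\theta+\zeta$, set

$$
x_1=2^{1-T}g(\theta+\zeta),\qquad x_t=2x_{t-1}\ \ (t\ge2),\qquad R=x_T.
$$

The first and second derivatives of the first step have norm at most one. The return is $g(\theta+\zeta)\in[-1,1]$, so $\nabla J(0)=\mathbb E[g(\zeta)\zeta]$. Each sweep queries $g$ at most once, and Lemma 9 shows that $N$ sweeps do not reach accuracy $\varepsilon$. ∎
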